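# The Uniform Bias of Local Polynomial M-Estimators: A Short Proof by Comparison of Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Guerre (2015) use the Newton-Kantorovich Theorem to bound the bias of multivariate local polynomial M-estimators, uniformly over a compact support that satisfies an interior ball condition. We obtain their bound from one comparison: the pseudo true polynomial has no larger risk than the Taylor polynomial. Comparison with the least squares polynomial then gives their bias expansion, and their variance theorem follows by continuity. The criterion is never differentiated, and no consistency step is needed. Two hypotheses that the original proof uses without listing them, convexity of the risk and validity of Taylor's formula on the support, are made explicit. The first is weakened to uniform separation of the minimum, and examples show that neither can simply be omitted. The Lipschitz condition on the second derivative of the risk is removed.

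*Keywords*: Local polynomial estimation; M-regression; Boundary bias; Pseudo true value; Excess risk.

# 1 Introduction

Local polynomial estimators are valued because the order of their bias does not deteriorate at the edge of the covariate support. For the square loss this can be read off an explicit formula, as in Ruppert and Wand (1994). For quantile, expectile and robust losses there is no such formula. The natural center of the estimator is then the pseudo true value, which minimizes the expected local criterion. The bias is the difference between this implicit vector and the Taylor coefficients of the target function.

The main theorem of Fan and Guerre (2015, Theorem 3.1), hereafter FG, bounds this difference for a general loss, uniformly over a support that may be disconnected or have holes. Their proof differentiates the criterion twice, bounds its gradient at the Taylor polynomial, and shows that its Hessian is invertible and Lipschitz. It then applies the Newton-Kantorovich Theorem (Gragg and Tapia, 1974), with convexity identifying the resulting root as the minimizer. Related work also starts from the score. Guerre and Sabbah (2012) treat quantiles at interior points with the Implicit Function Theorem, and Gimenes and Guerre (2022) use the Newton-Kantorovich Theorem in an auction model. Kong, Linton, and Xia (2010) study instead the mean of the leading term of a Bahadur representation.

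The first contribution of this paper is a proof of the FG bound that needs none of these steps. Let $\delta$ be the error of the Taylor polynomial on the estimation window. Take any polynomial whose risk is no larger, and let $r$ be the distance between the two rescaled coefficient vectors. The excess risk of an error $u$ is at most a multiple of $u^2$ for small $u$, and at least a multiple of $u^2/(1+|u|)^2$ for all $u$. The triangle inequality turns these two facts into

$$r\le C(1+r)\,\delta .$$

Hence $r\le 2C\delta$ once $C\delta\le 1/2$, which is the theorem. The same device, with the least squares polynomial as competitor, gives the bias expansion. Both our proof and that of FG need a lower bound on a Gram matrix, which we prove in full.

The ingredients have precedents. Bounding a minimizer by comparing it with an approximant is the principle of Céa's (1964) lemma, and Huang (2001) uses it to bound approximation errors for concave likelihoods. Van de Geer (2007, Assumption M and Lemma 4.2) uses a quadratic lower bound whose constant depends on a supremum norm, and reaches a self-bounding inequality of the above form by convex interpolation. These last two arguments compare risks in a neighborhood of the target and then use convexity to reach the global minimizer. Here the lower bound on the excess risk holds everywhere, so no localization is required. The compactness argument for the Gram matrix is that of FG (Lemma 7.1); see also Audibert and Tsybakov (2007). Locating a minimizer through a quadratic approximation of the criterion is classical; see Hjort and Pollard (1993) and Spokoiny (2012).

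The second contribution concerns the hypotheses. FG's Lipschitz condition on the second derivative of the risk is unnecessary. On the other hand, their proof uses convexity of the risk and a Taylor bound on the support, neither of which follows from a literal reading of their assumptions. We assume the Taylor bound and a condition weaker than convexity, and show that the theorem fails if either is deleted. We prove all three theorems of FG and keep their numbers, which refer to the July 2015 version. Their higher-order interior expansion and their stochastic results are not revisited.

Section 2 describes the setting, and Section 3 states the assumptions and results. Section 4 concludes. All proofs are in Section 5.

Throughout, $\lfloor s\rfloor$ is the largest integer strictly below $s$, $\|\cdot\|$ is the Euclidean norm of a vector or matrix, and $\mathcal V(x,r)$ is the closed ball of radius $r$ around $x$. For $\pi\in\mathbb N^d$ we write $|\pi|=\sum_j\pi_j$, $\pi!=\prod_j\pi_j!$ and $z^\pi=\prod_jz_j^{\pi_j}$. The positive constants $c$ and $C$ may change from line to line but do not depend on the location $x$ or the bandwidth $h$. All $o(\cdot)$ and $O(\cdot)$ terms refer to $h\to0$ and are uniform in $x$.

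# 2 M-Regression and the Pseudo True Value

Let $Y$ be a real variable and $X$ a covariate with support $\mathcal X\subset\mathbb R^d$ and density $f$. Given a loss $\rho$, the conditional risk and the M-regression function are

$$R(t|x)=\mathbb E[\rho(Y-t)\mid X=x],\qquad \mu(x)=\arg\min_{t\in\mathbb R}R(t|x).\tag{1}$$

As in FG, the minimizer is taken to be unique. The square loss gives the conditional mean, and the check loss gives a conditional quantile.

Fix an order $p\geq 0$ and a kernel $K$. Set $U(z)=(z^\pi)_{|\pi|\le p}$ and $H=\operatorname{Diag}(h^{|\pi|},|\pi|\le p)$. The pseudo true value is

$$\overline\beta(x,h)=\arg\min_\beta\ \mathbb E\left[\rho\big(Y-U(X-x)'\beta\big)K\Big(\frac{X-x}{h}\Big)\right],\tag{2}$$

and the local polynomial estimator minimizes the sample version of this criterion. The expectations in (1) and (2) are assumed finite. The entry $\overline\beta_\pi(x,h)$ is to be compared with the Taylor coefficient

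$$\beta_\pi(x)=\mu^{(\pi)}(x)/\pi!.$$

# 3 The Bias and Variance over the Whole Support

## 3.1 Main assumptions

**Assumption R** *(Risk). (i) Each $R(\cdot|x)$ is twice differentiable, and its second derivative $R^{(2)}(t|x)$ is continuous on $\mathbb R\times\mathcal X$. There are $\epsilon,\gamma_0,\gamma_1>0$ such that, for all $x\in\mathcal X$,*

$$\gamma_0\le R^{(2)}(t|x)\le\gamma_1\quad\text{when }|t-\mu(x)|\le\epsilon .$$

*(ii) There is a $\gamma_2>0$ such that, for all $x\in\mathcal X$,*

$$R(t|x)-R(\mu(x)|x)\ge\gamma_2\quad\text{when }|t-\mu(x)|>\epsilon .$$

**Assumption S** *(Smoothness). One of the following holds on an open set containing $\mathcal X$, or on $\mathcal X$ itself if $\mathcal X$ is convex.*

**S1:** *For some $s>0$ and $L>0$, $\mu$ is $\lfloor s\rfloor$ times differentiable and $|\mu^{(\pi)}(y)-\mu^{(\pi)}(x)|\le L\|y-x\|^{s-\lfloor s\rfloor}$ for $|\pi|=\lfloor s\rfloor$.*

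**S2:** *For some integer $s\ge1$, $\mu$ has continuous derivatives up to order $s$.*

**Assumption X** *(Support). (i) $\mathcal X$ is compact, and $f$ is continuous and positive on $\mathcal X$. (ii) There are $\kappa_0,\kappa_1\in(0,1]$ such that $\mathcal V(x,h)\cap\mathcal X$ contains a ball of radius $\kappa_1h$ whenever $x\in\mathcal X$ and $0<h\le\kappa_0$.*

**Assumption K** *(Kernel). $K$ is measurable, nonnegative, bounded and compactly supported, and $\inf_{\mathcal V(0,1)}K>0$.*

Assumptions K, X and R-(i) follow from the assumptions of FG with the same letters. Assumption X-(ii) is their support condition. Two further points need comment.

First, Assumption R-(ii) is automatic when the risk is convex. The risk then increases as $t$ moves away from $\mu(x)$, so R-(i) allows $\gamma_2=\gamma_0\epsilon^2/2$. This covers the square, check, expectile and Huber losses. FG do not list convexity, but their Lemma 7.2 requires it, and the proof of their Lemma 7.3 bounds $R^{(2)}$ below on the whole line. Thus R-(ii) is weaker than what their proof uses. Some global condition is unavoidable.

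**Example 1: A minimum that is not separated.** Let $X$ be uniform on $[0,1]$, $Y=X^2$, $p=1$ and $s=2$. There is a smooth bounded loss that satisfies FG's Assumption R as printed, with $\mu(x)=x^2$, and has the following property. For small $h$, minimizers in (2) exist, but all of them satisfy $\|H(\overline\beta(x,h)-\beta(x))\|\ge c$, where $\beta(x)=(x^2,2x)'$.

Second, Assumption S is used only through the continuity of $\mu$ and Taylor's formula. Let

$$\mathcal Z=\mathcal Z(x,h)=\{z\in\operatorname{Supp}K:\ x+hz\in\mathcal X\}.$$

For small $h$, all $x\in\mathcal X$ and all $z\in\mathcal Z$, the segment from $x$ to $x+hz$ lies in the set where Assumption S holds. Hence S1 gives

$$\Big|\mu(x+hz)-\sum_{|\pi|\le\lfloor s\rfloor}\beta_\pi(x)h^{|\pi|}z^\pi\Big|\le CLh^s,\tag{3}$$

and S2 with $p+1\le s$ gives, uniformly in $x$ and $z$,

$$\mu(x+hz)=\sum_{|\pi|\le p+1}\beta_\pi(x)h^{|\pi|}z^\pi+o(h^{p+1}).\tag{4}$$

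Our results hold for every continuous $\mu$ satisfying (3) or (4), respectively. Inequality (3) is display (21) of FG, on which their proof rests. Their S1 writes the Hölder inequality only for pairs of points of $\mathcal X$. On a disconnected support, that alone is not enough.

**Example 2: Smoothness on the support only.** There are a set $\mathcal X\subset\mathbb R$ satisfying Assumption X and a function $\mu\in C^1(\mathbb R)$ whose derivative vanishes on $\mathcal X$. The Hölder inequality with $s=2$ therefore holds on $\mathcal X$. Nevertheless, for the square loss and $p=1$, $\|H(\overline\beta(0,h)-\beta(0))\|$ has exact order $h^{3/2}$ along a sequence $h\to0$.

Both examples are constructed in Section 5.4. The proofs of the theorems do not use them.

## 3.2 The bias

Under S1, let $\beta(x)$ have entries $\beta_\pi(x)$ for $|\pi|\le\lfloor s\rfloor$ and $0$ for $\lfloor s\rfloor<|\pi|\le p$.

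**THEOREM 3.1** *Let Assumptions K, R, S1 and X hold, and let $p\ge\lfloor s\rfloor$. For $h$ small enough, (2) has a unique solution at every $x\in\mathcal X$, and*

$$\sup_{x\in\mathcal X}\big\|H\big(\overline\beta(x,h)-\beta(x)\big)\big\|\le CLh^s .$$

*In particular, for every $|\pi|\le\lfloor s\rfloor$,*

$$\sup_{x\in\mathcal X}\big|\overline\beta_\pi(x,h)-\beta_\pi(x)\big|\le CLh^{s-|\pi|}.$$

*The constant $C$ depends only on $d$, $p$, $s$, $K$, $\kappa_1$, the extreme values of $f$ on $\mathcal X$, and the constants in Assumption R.*

To describe the leading term of the bias, let $e_\pi$ be the coordinate vector with index $\pi$ and put

$$\Omega_j(x,h)=\int_{\mathcal Z}U(z)U(z)'K^j(z)\,dz,\qquad j=1,2,$$

$$b_{p+1}(x,h)=\sum_{|\pi|=p+1}\beta_\pi(x)\int_{\mathcal Z}z^\pi U(z)K(z)\,dz .$$

**THEOREM 3.2** *Let Assumptions K, R, S2 and X hold, and let $p\le s-1$. For $h$ small enough, (2) has a unique solution at every $x\in\mathcal X$, and $\Omega_1(x,h)^{-1}$ and $b_{p+1}(x,h)$ are bounded uniformly in $x$ and $h$. For every $|\pi|\le p$, uniformly in $x\in\mathcal X$,*

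$$\overline\beta_\pi(x,h)=\beta_\pi(x)+h^{p+1-|\pi|}\,e_\pi'\,\Omega_1(x,h)^{-1}b_{p+1}(x,h)+o\big(h^{p+1-|\pi|}\big).$$

FG observe that the leading term does not involve $\rho$. The proof shows why: up to $o(h^{p+1})$, the pseudo true polynomial is the kernel-weighted least squares projection of $\mu$.

The next result shows that Assumption R-(ii) is needed only to ensure that minimizers exist and stay bounded.

**Proposition 3.3** *Drop Assumption R-(ii). Suppose instead that $\overline\beta(x,h)$ are minimizers in (2) for which $H\overline\beta(x,h)$ is bounded over $x\in\mathcal X$ and small $h$. Then the bounds and expansions of Theorems 3.1, 3.2 and 3.4 hold for these minimizers, under the remaining assumptions of each theorem.*

Conversely, the conclusion of either bias theorem implies that $H\overline\beta(x,h)$ is bounded.

## 3.3 The variance

Suppose that $\rho$ has a piecewise derivative $\rho^{(1)}$, and let $\sigma^2(t|x)=\mathbb E[\rho^{(1)}(Y-t)^2\mid X=x]$. Write $Z=(X-x)/h$ and $T=U(X-x)'\overline\beta(x,h)$. The sandwich variance at the pseudo true value is $\overline V(x,h)=\overline{\boldsymbol R}^{-1}\overline{\boldsymbol S}\,\overline{\boldsymbol R}^{-1}$, where

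$$\overline{\boldsymbol R}=h^{-d}\,\mathbb E\big[R^{(2)}(T|X)U(Z)U(Z)'K(Z)\big],\qquad
\overline{\boldsymbol S}=h^{-d}\,\mathbb E\big[\sigma^2(T|X)U(Z)U(Z)'K^2(Z)\big].$$

Define

$$V(x,h)=\frac{\sigma^2(\mu(x)|x)}{R^{(2)}(\mu(x)|x)^2f(x)}\ \Omega_1(x,h)^{-1}\Omega_2(x,h)\Omega_1(x,h)^{-1},$$

and let $V(x)$ be the same matrix with the integrals in $\Omega_1$ and $\Omega_2$ taken over $\mathbb R^d$.

**THEOREM 3.4** *Let Assumptions K, R and X hold. Suppose that $\sigma^2(\cdot|\cdot)$ is continuous, as in FG, and that $\mu$ is continuous, as under S1 or S2. Then*

$$\sup_{x\in\mathcal X}\|V(x,h)\|=O(1)\quad\text{and}\quad\sup_{x\in\mathcal X}\|\overline V(x,h)-V(x,h)\|=o(1).$$

*If $\mathcal X_0\subset\mathcal X$ is at a positive distance from the complement of $\mathcal X$, then also $\sup_{x\in\mathcal X_0}\|\overline V(x,h)-V(x)\|=o(1)$.*

# 4 Conclusion

When the conditional risk has a nondegenerate and uniformly separated minimum, the bias of a local polynomial M-estimator can be found by comparing values of the criterion. The Taylor polynomial gives its order, and the least squares polynomial gives its leading term. The interior ball condition of FG enters only through inequality (7) below. The proofs therefore apply unchanged to any other compact support on which that inequality and Taylor's formula hold.

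# 5 Proof section

Assumptions K, R and X are in force and $\mu$ is continuous, unless stated otherwise. Fix $x\in\mathcal X$ and $0<h\le\kappa_0$. Let $\nu$ be the measure $K(z)\,dz$ on $\mathcal Z$. Write $\|\cdot\|_2$ for the norm of $L^2(\nu)$ and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal Z$, so that $\|\cdot\|_2\le C\|\cdot\|_\infty$.

For $y\in\mathcal X$, the derivative of $R(\cdot|y)$ vanishes at $\mu(y)$. Taylor's formula therefore gives

$$f(y)\big[R(\mu(y)+u|y)-R(\mu(y)|y)\big]=A(u|y)\,u^2,\tag{5}$$

where

$$A(u|y)=f(y)\int_0^1(1-\tau)R^{(2)}(\mu(y)+\tau u|y)\,d\tau$$

is continuous on $\mathbb R\times\mathcal X$. Condition on $X$ and substitute $X=x+hz$. Up to an additive term free of $\beta$, the criterion in (2) becomes $h^dJ(H\beta)$, where

$$J(b)=\int A\big(\Delta_b(z)\,\big|\,x+hz\big)\,\Delta_b(z)^2\,d\nu(z),\qquad \Delta_b(z)=U(z)'b-\mu(x+hz).\tag{6}$$

Thus solving (2) amounts to minimizing the continuous function $J$, with $\overline b=H\overline\beta(x,h)$.

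**Lemma 5.1** *For all vectors $b$ and all $y\in\mathcal X$,*

$$\|U'b\|_2\ge c\|b\|,\qquad \|U'b\|_\infty\le C\|b\|,\tag{7}$$

$$A(u|y)\ge\frac{c}{(1+|u|)^2}\ \text{ for all }u,\qquad A(u|y)\le C\ \text{ for }|u|\le\epsilon .\tag{8}$$

**Proof of Lemma 5.1.** The upper bound in (7) holds because $K$ has compact support. By Assumptions X-(ii) and K, $\mathcal Z$ contains a ball $\mathcal V(v,\kappa_1)\subset\mathcal V(0,1)$, so

$$\|U'b\|_2^2\ge c\int_{\mathcal V(0,\kappa_1)}\big(U(v+z)'b\big)^2dz .$$

The integral is continuous in $(v,b)$. It is positive on the compact set $\{\|v\|\le1,\ \|b\|=1\}$, since a nonzero polynomial cannot vanish on a ball. Homogeneity in $b$ gives the lower bound in (7).

For (8), Assumption R gives $\gamma_0/2\le A(u|y)/f(y)\le\gamma_1/2$ if $|u|\le\epsilon$, and $A(u|y)/f(y)\ge\gamma_2/u^2$ if $|u|>\epsilon$. □

## 5.1 Theorem 3.1

**Lemma 5.2** *There is a $\delta_0>0$, independent of $x$ and $h$, with the following property. If $\|\Delta_{b^*}\|_\infty\le\delta\le\delta_0$ for some vector $b^*$, then $J$ has a unique minimizer $\overline b$, and $\|\overline b-b^*\|\le C\delta$.*

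**Proof of Lemma 5.2.** Take $\delta_0\le\min(\epsilon,1)$. Let $b$ be any vector with $J(b)\le J(b^*)$, and put $r=\|b-b^*\|$. By (6) and (8),

$$\frac{c\,\|\Delta_b\|_2^2}{(1+\|\Delta_b\|_\infty)^2}\le J(b)\le J(b^*)\le C\delta^2 .$$

Since $\Delta_b-\Delta_{b^*}=U'(b-b^*)$, (7) gives $\|\Delta_b\|_\infty\le1+Cr$. Hence $\|\Delta_b\|_2\le C(1+r)\delta$. Using (7) again,

$$r\le C\big(\|\Delta_b\|_2+\|\Delta_{b^*}\|_2\big)\le C_1(1+r)\delta .$$

If $C_1\delta_0\le1/2$, it follows that $r\le2C_1\delta$.

The set $\{b:J(b)\le J(b^*)\}$ is therefore compact. So $J$ attains its minimum, and every minimizer obeys the bound. After reducing $\delta_0$, every minimizer also has $\|\Delta_b\|_\infty\le\epsilon$. The function of $u$ in (5) is strictly convex on $[-\epsilon,\epsilon]$, and by (7) distinct vectors $b$ give distinct elements $\Delta_b$ of $L^2(\nu)$. The midpoint of two distinct minimizers would thus have a smaller value of $J$, which proves uniqueness. □

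**Proof of Theorem 3.1.** By (3), Lemma 5.2 applies for small $h$ with $b^*=H\beta(x)$ and $\delta=CLh^s$. □

## 5.2 Theorem 3.2

The bound on $\Omega_1^{-1}=\Omega_1(x,h)^{-1}$ follows from (7), because $b'\Omega_1b=\|U'b\|_2^2$. The vector $b_{p+1}(x,h)$ is bounded because the $\beta_\pi$ are bounded on $\mathcal X$.

Let $b^*=(h^{|\pi|}\beta_\pi(x))_{|\pi|\le p}$ and $\delta=h^{p+1}$. By (4), $\|\Delta_{b^*}\|_\infty=O(\delta)$. Lemma 5.2 then shows that $\overline b$ exists, is unique, and equals $b^*+O(\delta)$. Consider the least squares vector

$$b^\circ=b^*-\Omega_1^{-1}\int U\Delta_{b^*}\,d\nu=b^*+\delta\,\Omega_1^{-1}b_{p+1}(x,h)+o(\delta),\tag{9}$$

where the second equality uses (4). By construction, $\Delta_{b^\circ}$ is orthogonal in $L^2(\nu)$ to all polynomials of degree at most $p$.

Both $\Delta_{\overline b}$ and $\Delta_{b^\circ}$ are $O(\delta)$ in supremum norm. Since $A$ is uniformly continuous on $[-\epsilon,\epsilon]\times\mathcal X$, (6) gives

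$$J(b)=A(0|x)\|\Delta_b\|_2^2+o(\delta^2)\qquad\text{for }b=\overline b\text{ and }b=b^\circ .$$

Now use (7), the Pythagorean identity, $A(0|x)\ge c$ and $J(\overline b)\le J(b^\circ)$:

$$c\|\overline b-b^\circ\|^2\le\|U'(\overline b-b^\circ)\|_2^2=\|\Delta_{\overline b}\|_2^2-\|\Delta_{b^\circ}\|_2^2=\frac{J(\overline b)-J(b^\circ)}{A(0|x)}+o(\delta^2)\le o(\delta^2).$$

Hence $\overline b=b^\circ+o(\delta)$. Substitute (9) and divide the entry with index $\pi$ by $h^{|\pi|}$. □

## 5.3 Theorem 3.4 and Proposition 3.3

**Proof of Theorem 3.4.** Let $b^*$ be the coefficient vector of the constant polynomial $\mu(x)$. Uniform continuity of $\mu$ gives $\|\Delta_{b^*}\|_\infty=o(1)$. By Lemma 5.2, $U(z)'\overline b=\mu(x)+o(1)$ uniformly on $\mathcal Z$. The functions $R^{(2)}$, $\sigma^2$ and $f$ are uniformly continuous on compact subsets of their domains, so

$$\overline{\boldsymbol R}=\int R^{(2)}(U'\overline b\,|x+hz)f(x+hz)\,UU'\,d\nu=R^{(2)}(\mu(x)|x)f(x)\,\Omega_1(x,h)+o(1),$$

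$$\overline{\boldsymbol S}=\int\sigma^2(U'\overline b\,|x+hz)f(x+hz)\,UU'K\,d\nu=\sigma^2(\mu(x)|x)f(x)\,\Omega_2(x,h)+o(1).$$

Both leading matrices are bounded, and the first has a bounded inverse by (7) and Assumptions R-(i) and X-(i). Therefore $V(x,h)=O(1)$ and $\overline V(x,h)=V(x,h)+o(1)$. For small $h$ and all $x\in\mathcal X_0$, we have $\mathcal Z=\operatorname{Supp}K$ and hence $V(x,h)=V(x)$. □

**Proof of Proposition 3.3.** Assumption R-(ii) was used only for the lower bound in (8) when $|u|>\epsilon$. To bound $\|\overline b-b^*\|$, the proof of Lemma 5.2 needs this lower bound only at the values of $\Delta_{\overline b}$. By hypothesis, these lie in a fixed interval $[-M,M]$.

On $[-M,M]\times\mathcal X$ the continuous function $A$ is positive. This follows from R-(i) at $u=0$, and from (5) and the uniqueness in (1) elsewhere. So $A$ is bounded below there, and the same proof gives $\|\overline b-b^*\|=O(\delta)$. Consequently $\|\Delta_{\overline b}\|_\infty\le\epsilon$ for small $h$, and repeating the argument gives a constant that does not depend on $M$. The remaining steps are unchanged. □

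## 5.4 Examples 1 and 2

In both examples, $K$ is any kernel satisfying Assumption K.

**Example 1 (Cont'd).** Put $w_k=4^{-k-1}$ and $W_k=[k-2w_k,k+2w_k]$ for $k\ge0$. Choose a smooth $\rho:\mathbb R\to[0,1]$ that vanishes only at $0$, equals $1$ outside $\bigcup_kW_k$, and satisfies

$$\rho(t)=t^2\ \text{ for }|t|\le\tfrac14,\qquad \rho(t)=w_k^3\ \text{ for }|t-k|\le w_k,\ k\ge1 .$$

Then $R(t|x)=\rho(x^2-t)$ is smooth, has the unique minimizer $x^2$, and has $R^{(2)}=2$ within $1/4$ of it. So FG's Assumption R holds. With $b^*=H\beta(x)$,

$$J(b)=\int\rho(-\Delta_b)\,d\nu,\qquad -\Delta_b(z)=h^2z^2-U(z)'(b-b^*).$$

If $\|\Delta_b\|_\infty\le1/4$, then $J(b)=\|\Delta_b\|_2^2\ge ch^4$, by (7) for polynomials of degree two. Now let $k$ be the largest integer with $w_k\ge h^2\max_{\operatorname{Supp}K}z^2$. For small $h$, the vector $b=b^*-(k,0)'$ has $J(b)=w_k^3\,\nu(\mathcal Z)\le Ch^6$. Every minimizer therefore has $\|\Delta_b\|_\infty>1/4$, and hence $\|b-b^*\|\ge c$.

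To see that minimizers exist, fix $h$. Under a quadratic with leading coefficient $h^2$, the preimage of a set of length $\ell$ has length at most $2\sqrt\ell/h$. The sets $W_k$ with $k>N$ thus contribute arbitrarily little to $\nu(\mathcal Z)-J(b)$ when $N$ is large, uniformly in $b$. The contribution of $W_0,\dots,W_N$ tends to $0$ as $\|b\|\to\infty$, because $|\Delta_b|\to\infty$ in $\nu$-measure. Hence $J(b)\to\nu(\mathcal Z)>J(b^*)$, and $J$ attains its minimum. □

**Example 2 (Cont'd).** Let $I_k=[4^{-k}/2,\,4^{-k}]$, and let $X$ be uniform on $\mathcal X=\{0\}\cup\bigcup_{k\ge0}I_k$. Take $x\in\mathcal X$ and $h\le1$. If $x\le h$, then $\mathcal V(x,h)$ contains $[0,h]$, and hence an $I_k$ of length at least $h/8$. If $x>h$, then $x$ lies in an $I_k$ of length at least $h/2$. So Assumption X holds with $\kappa_0=1$ and $\kappa_1=1/16$.

Choose $\mu$ smooth on $(0,\infty)$ with $\mu=1$ on $I_0$ and $\mu(y/4)=\mu(y)/8$, and set $\mu(y)=0$ for $y\le0$. As $y\downarrow0$ we have $\mu(y)=O(y^{3/2})$ and $\mu^{(1)}(y)=O(y^{1/2})$. Thus $\mu\in C^1(\mathbb R)$, $\mu^{(1)}=0$ on $\mathcal X$, and $\beta(0)=0$. Let $Y$ be $\mu(X)$ plus an independent standard normal error.

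For the square loss and $p=1$,

$$H\overline\beta(0,h)=\Omega_1(0,h)^{-1}\int U(z)\mu(hz)\,d\nu(z).$$

This vector is nonzero, since the first entry of the integral is positive. For small $h$, replacing $h$ by $h/4$ leaves $\nu$ unchanged and so divides the vector by $8$. Along $h=4^{-k}h_0$, with $h_0$ small and fixed, its norm is therefore a positive constant times $h^{3/2}$. □
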